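# When Does Exact Convex Relaxation Rule Out Spurious Local Optima? A Dichotomy for Random Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Low observed that exact convex relaxation and the absence of spurious local optima tend to occur together, and they described this combination by Lyapunov-like functions. We ask whether the first property typically brings the second with it. We study the minimum-norm solution of $m\approx\alpha n$ Gaussian quadratic equations in $n$ variables, and find that the answer depends on $\alpha$. If $\alpha\le 10/11$, then with high probability an exact semidefinite relaxation comes with a unique local optimum, and uniqueness persists well after exactness is lost. If $0.99\le\alpha<1$, then with high probability an exact relaxation comes with exponentially many spurious local optima, all of them expensive.

## I. Introduction

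A non-convex problem can be easy in two ways. Its convex relaxation may be exact, or all its local optima may be global. Zhou and Low [1] point out that practical problems often have both properties and that this coincidence lacks an explanation. They give a certificate for the two properties together, made of a Lyapunov-like function and a family of paths.

Their theory treats one instance at a time, so it does not say how often the certificate exists. In this paper we ask whether, on a typical instance, the certificate demands anything beyond exactness. We answer this for a convex cost and random quadratic equality constraints.

### A. Related Works

One line of work concerns exactness. Burer and Ye [2] prove it for a class of random quadratic programs with far more variables than constraints. Wang and Kılınç-Karzan [3] treat Gaussian models with a fixed number of constraints. Cifuentes, Harris and Sturmfels [4] describe the region of exactness for nearest-point problems. These results do not address non-global local optima.

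A second line counts critical points with the Kac–Rice formula. Transitions to a trivial landscape are known for spherical spin glasses [5], [6], least squares on a sphere [7], and empirical risk minimization [8]. Section III follows this method.

Two papers on random polynomial equations over a sphere are closest to our model. Montanari and Subag [9] design algorithms that find approximate solutions. Our radius $q_*$ and, in other notation, the line $\alpha+\beta=1$ appear there in describing the replica symmetric phase. Kent-Dobias [10] computes the mean Euler characteristic of the solution set by methods from physics, and finds phases in which a simple region coexists with a complicated one. We know of no earlier result that compares exactness with the local optima of such a problem when $m$ is proportional to $n$.

Section V draws on three known ideas: second moments for critical points [11], amplifying a second moment bound by concentration [12], and passing between approximate and exact critical points [13].

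### B. Contribution

The model has two parameters. One is $\alpha=\lim m/n$. The other is a number $\beta\in(0,1)$ that measures how nonlinear the constraints are. The following hold with high probability.

- If $\alpha\le10/11$ and $\alpha+\beta<1$, there is exactly one local optimum (Theorem 1).
- If $\alpha\ge0.99$ and $\beta\le1/4$, there are exponentially many strict local optima (Theorem 2). This concerns typical instances, and not only the expected count.

To compare these statements with the relaxation, we locate its exactness threshold at $\sqrt\alpha+\sqrt\beta=1$. The exact region lies inside the range of $\beta$ covered by each theorem. So exactness rules out spurious local optima in the first regime and guarantees them in the second (Theorem 3). This determines when the certificate of [1] exists in both regimes.

## II. Preliminaries

Fix $\xi(q)=\xi_0+\xi_1q+\xi_2q^2$ with positive coefficients. For $i=1,\dots,m$ and $x\in\mathbb R^n$, let
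$$F_i(x)=n^{-1/2}\big(\sqrt{\xi_0}\,g^0_i+\sqrt{\xi_1}\,x^\top g^1_i+\sqrt{\xi_2}\,x^\top g^2_i\,x\big),$$
where all entries of $g^0_i\in\mathbb R$, $g^1_i\in\mathbb R^n$ and $g^2_i\in\mathbb R^{n\times n}$ are independent standard Gaussians. Thus $\mathbb E F_i(x)F_i(x')=\xi(x^\top x')/n$. Write $A_i=\nabla^2F_i$ and $A(y)=\sum_iy_iA_i$. We study
$$\text{minimize }\ \|x\|^2\quad\text{subject to }\ F(x)=0\tag{1}$$
and its semidefinite relaxation
$$\text{minimize }\ \operatorname{tr}X\quad\text{subject to }\ X\succeq xx^\top,\quad F_i(x)+\tfrac12\langle A_i,X-xx^\top\rangle=0\ \ \forall i.\tag{2}$$
The equalities in (2) are affine in $(x,X)$.

We let $n\to\infty$ with $m/n\to\alpha\in(0,1)$, and put $k=n-m$. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Estimates are stated for large $n$.

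Define
$$a(q)=\frac{q\xi'(q)}{\xi(q)},\qquad b(q)=\frac{q\xi''}{\xi'(q)},\qquad s(q)=1+b(q)-a(q).$$
The quantity $qa'=as$ is the variance of the distribution with weights $\xi_jq^j/\xi(q)$ on $j\in\{0,1,2\}$. Hence $s>0$, and $a$ increases from $0$ to $2$. Also, $b$ increases from $0$ to $1$.

**Definition 1.** Let $q_*$ solve $a(q_*)=\alpha$. The *nonlinearity* of the model is $\beta=b(q_*)$.

With $\kappa=2\xi_0\xi_2/\xi_1^2$, direct substitution gives
$$\frac1a=1-\frac b2+\kappa\frac{(1-b)^2}{b},\qquad\text{and so}\qquad \alpha\kappa=\frac{\beta(1-\alpha+\alpha\beta/2)}{(1-\beta)^2}.\tag{3}$$
For fixed $\alpha$, the nonlinearity increases with $\kappa$ and takes every value in $(0,1)$.

**Definition 2** ([1]). Relaxation (2) is *exact* if it has an optimum and every optimum has $X=xx^\top$. A local optimum of (1) is *spurious* if it is not global. A spurious local optimum is *genuine* if no feasible path of constant cost joins it to a point that is not a local optimum.

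Every strict local optimum that is not global is genuine.

**Definition 3.** A *KKT pair* $(x,y)$ satisfies $F(x)=0$ and $x=DF(x)^\top y$. Its *slack* is $S=I-A(y)$. It is a *second-order point* if $S\succeq0$ on $\ker DF(x)$.

**Lemma 1.** Almost surely, $F(0)\ne0$, the Jacobian $DF$ has rank $m$ at every feasible point, and (1) has at most one global optimum.

*Proof.* The first claim is clear. The second is Sard's theorem, applied conditionally on $g^1,g^2$. For the third, almost every $z\in\mathbb R^n$ has at most one nearest point in a given closed set. By Fubini's theorem, there is a $z$ for which this holds for $F^{-1}(0)$ almost surely. The map $F\mapsto F(\cdot+z)$ is linear and invertible on quadratic maps, so it preserves null sets. ∎

Every local optimum therefore gives a second-order point, with a unique multiplier and with $x,y\neq0$. The next lemma is standard.

**Lemma 2.** If a KKT pair has $S\succ0$, then $(x,xx^\top)$ is the unique optimum of (2). Conversely, if (2) is exact, then almost surely some KKT pair has $S\succeq0$.

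*Proof.* Expand the Lagrangian about a KKT pair $(x,y)$. Every feasible $(x',X')$ satisfies
$$\operatorname{tr}X'-\|x\|^2=\langle S,X'-x'x'^\top\rangle+(x'-x)^\top S(x'-x).$$
This gives the first claim. Now let $(x,xx^\top)$ be optimal, and suppose $u^\top Su<0$. Since $DF(x)$ is onto, there are feasible points with $X'-x'x'^\top=\varepsilon uu^\top$ and $x'=x+O(\varepsilon)$. They have lower cost for small $\varepsilon$, a contradiction. ∎

Let $W_k$ be a $k\times k$ GOE matrix with off-diagonal variance $1$. Let $\Omega(\tau)$ be the integral of $\log|\tau-\cdot|$ against the semicircle law. Explicitly,
$$\Omega(\tau)=\tfrac{\tau^2}4-\tfrac12\quad(|\tau|\le2),\qquad \Omega\big(\pm(z+z^{-1})\big)=\tfrac{z^2}2-\log z\quad(0<z\le1).$$
We use four standard facts, in which $\delta>0$ is fixed.

- **(G1)** $\mathbb E\det(TI-W_k)=\mathrm{He}_k(T)$, the monic Hermite polynomial for the standard Gaussian weight.
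- **(G2)** $\mathbb P\big(\lambda_{\max}(W_k)\le(2-\delta)\sqrt k\big)\le e^{-ck^2}$.
- **(G3)** $\mathbb P\big(\|W_k/\sqrt k+\theta e_1e_1^\top\|\ge2+\delta\big)\le e^{-ck}$ for all $\theta\in[0,1]$.
- **(G4)** $\mathbb E\det(\tau\sqrt kI-W_k)^2\le k^ke^{2k\Omega(\tau)+o(k)}$, uniformly in $\tau\in\mathbb R$.

Fact (G1) follows by expanding the determinant, and (G2) from the large deviation principle for the spectral measure [14]. Fact (G3) combines [15] with Gaussian concentration. For (G4), bound $\log|u|$ by the Lipschitz function $\frac12\log(u^2+\eta^2)$, apply Gaussian concentration and Wigner's theorem [14], and let $\eta\to0$.

## III. Counting Local Optima

### A. The Counting Formula

To a KKT pair we attach the coordinates $q=\|x\|^2$ and $t=1/(\|y\|\sqrt{\xi''})$.

For each $q>0$, introduce $T\sim N(0,s/b)$ and write $t=T/\sqrt n$. Let $\widetilde W$ be an independent copy of $W_n$, except that its $(1,1)$ entry has a variance depending only on $q$ and bounded by $2/(1-b)^2$. Let $W$ be its lower right $k\times k$ block. Put
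$$\mathsf S=t^{-1}E\Big(tI-\frac{tb}{s}e_1e_1^\top-\frac{\widetilde W}{\sqrt n}\Big)E,\qquad E=\operatorname{diag}(\sqrt{1-b},1,\dots,1).\tag{4}$$
For an event $\mathcal B$, which may depend on $q$, define
$$\mathcal I(\mathcal B)=C_n\int_0^\infty a^{\frac m2}b^{\frac{k+1}2}\,\mathbb E\big[|T\det(TI-W)|\mathbf 1_{\mathcal B}\big]\frac{dq}q,\qquad C_n=\frac{2^{\frac{k+1}2}\Gamma(\frac{n+1}2)}{\Gamma(\frac m2)\,k!}.\tag{5}$$

**Lemma 3.** Consider a Borel condition on $q$, $t$, and the spectra of $S$ and of its compression to $\ker DF(x)$. For a suitable choice of the variance above, the expected number of KKT pairs satisfying this condition is $\mathcal I(\mathcal B\cap\{T>0\})$. Here $\mathcal B$ is the same condition on $q$, $t$, $\mathsf S$ and $I-W/T$.

*Proof.* KKT pairs are the zeros of the smooth Gaussian field $\Psi(x,y)=(x-DF(x)^\top y,\,-F(x))$, which is nondegenerate for $x,y\ne0$. By the Kac–Rice formula [16, Ch. 6], the expected count is
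$$\iint p_{\Psi(x,y)}(0)\;\mathbb E\big[|\det D\Psi|\,\mathbf 1_{\text{condition}}\ \big|\ \Psi(x,y)=0\big]\,dx\,dy.$$
By rotation invariance, take $x=\sqrt q\,e_1$ and $y=e_1/\mu$, where $\mu=t\sqrt{\xi''}$. The conditioning is then
$$F(x)=0,\qquad \partial_1F_1(x)=\mu\sqrt q,\qquad \partial_jF_1(x)=0\quad(j\ge2).$$

The derivatives $\partial_jF_i(x)$ with $j\ge2$ have variance $\xi'/n$. They are independent of each other, of $F(x)$ and of $\partial_1F(x)$. Given $F(x)=0$, the derivative $\partial_1F_1(x)$ is centered with variance $\xi's/n$. Call its density $\varphi$. Then
$$p_\Psi(0)=\mu^n(2\pi\xi/n)^{-m/2}(2\pi\xi'/n)^{-(n-1)/2}\varphi(\mu\sqrt q).$$

Let $J=DF(x)$, and let $J'$ be $J$ without its first row and column. Under the conditioning, $\ker J=\{0\}\times\ker J'$ and
$$|\det D\Psi|=\det(JJ^\top)\,\big|\det(S|_{\ker J})\big|=\mu^2q\,\det(J'J'^\top)\,\big|\det(S|_{\ker J})\big|.$$
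The matrix $J'$ is independent of $S=I-A_1/\mu$, and $\mathbb E\det(J'J'^\top)=(\xi'/n)^{m-1}(n-1)!/k!$.

The conditioning changes only the first row and column of $A_1$, and the entries remain independent up to symmetry. The variance of $(A_1)_{1j}$ for $j\ge2$ is multiplied by $1-b$. Given $F(x)=0$, the covariance of $(A_1)_{11}$ with $\partial_1F_1(x)$ is $\sqrt q\,\xi''(2-a)/n$. So $S_{11}$ has conditional mean
$$1-b(2-a)/s=(1-b)(1-b/s).$$
Thus $S$ has the law (4). This law is invariant under rotations fixing $e_1$, so we may take $\ker J$ to be spanned by the last $k$ coordinates.

Finally, let $\omega_d=2\pi^{d/2}/\Gamma(d/2)$. Substitute
$$dx=\tfrac12\omega_nq^{n/2-1}dq,\qquad dy=\omega_m\mu^{-m-1}d\mu,\qquad \varphi(\mu\sqrt q)\,d\mu=q^{-1/2}\,\mathbb P(T\in dT).$$
Collecting powers gives (5) with constant $\frac12\omega_n\omega_m(2\pi)^{-(m+n-1)/2}(n-1)!/k!$. By the duplication formula this equals $C_n$. ∎

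The exponential rate of the integrand is the continuous function $\Sigma(q,t)$ given by
$$2\Sigma=\alpha\log\frac a\alpha+(1-\alpha)\Big[\log\frac b{1-\alpha}+1+2\Omega\Big(\frac t{\sqrt{1-\alpha}}\Big)\Big]-\frac{t^2b}s.$$

**Lemma 4.**

(i) Let $\mathcal K\subset(0,\infty)\times\mathbb R$ be compact. If $\mathbb P(\mathcal B\mid T)\le p_n$ for $(q,t)\in\mathcal K$, then
$$\mathcal I(\mathcal B\cap\{(q,t)\in\mathcal K\})\le\sqrt{p_n}\,\exp\big(n\max_{\mathcal K}\Sigma+o(n)\big).$$

(ii) For each compact $Q\subset(0,\infty)$ there is a $t_1$ with $\mathcal I(q\in Q,\ |t|\ge t_1)\to0$.

(iii) Let $Q$ be closed in $(0,\infty)$. If $\Sigma<0$ on $Q\times[2\sqrt{1-\alpha},\infty)$, then the expected number of second-order points with $q\in Q$ tends to zero. If $\Sigma<0$ on $Q\times[2,\infty)$, the same holds for KKT pairs with $S\succeq0$.

*Proof.* Part (i) follows from Cauchy–Schwarz conditionally on $T$, (G4) and Stirling's formula.

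Put $t_0=\sqrt{1-\alpha}$. For $|t|\ge t_0$, (G4) gives $\mathbb E[|\det(TI-W)|\mid T]\le C^n|T|^k$. Also $C_nn^{(k+1)/2}\le C^n$. By Cauchy–Schwarz and Gaussian moments, for any $t_1\ge t_0$ the range $|t|\ge t_1$ contributes at most
$$C^na^{m/2}s^{(k+1)/2}\,\mathbb P(|t|\ge t_1)^{1/2}\,dq/q.$$
Here $C$ is independent of $q$ and $t_1$. This proves (ii).

We have $a,s\le2$, $a=O(q)$ and $s=O(1/q)$. So the same bound makes the range $t\ge t_0$ negligible for $q$ outside a large compact interval. By (G2), second-order points with $0<t<t_0$ contribute at most $C^ne^{-cn^2}a^{m/2}\sqrt s\,dq/q$, which is negligible too.

It therefore suffices to prove (iii) on a compact set. By (G2), the event $W\preceq TI$ has probability at most $e^{-cn^2}$ for $t\le2\sqrt{1-\alpha}-\delta$. So does the event $\mathsf S\succeq0$ for $0<t\le2-\delta$, by considering its lower right $(n-1)\times(n-1)$ block. On the rest of the compact set, $\max\Sigma<0$ when $\delta$ is small. Apply (i) to each part. ∎

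### B. The Sign of the Exponent

For $t\ge2\sqrt{1-\alpha}$, write $t=\sqrt v+(1-\alpha)/\sqrt v$ with $0<v\le1-\alpha$. Then $t$ decreases with $v$, and $t=2$ corresponds to $v=(1-\sqrt\alpha)^2$. In this range,
$$2\Sigma=\alpha\log\frac a\alpha+(1-\alpha)\log\frac bv+1-\alpha+v-\frac{t^2b}s.\tag{6}$$

**Lemma 5.** Let $t\ge2\sqrt{1-\alpha}$.

(i) If $bv\le(1-\alpha)^2$, then $\Sigma\le0$, with equality only if $q=q_*$ and $v=\beta$. This applies whenever $b\le1-\alpha$ or $t\ge2$.

(ii) If $\alpha\le10/11$, $\alpha+\beta<1$ and $b>1-\alpha$, then $\Sigma<0$.

*Proof.* (i) Use $\alpha\log(a/\alpha)\le a-\alpha=1-\alpha+b-s$ and $s+t^2b/s\ge2t\sqrt b$. With $w=\sqrt{b/v}$, these give
$$2\Sigma\le2(1-\alpha)(1+\log w-w)+v(w-1)^2.$$
The right side vanishes at $w=1$, and its derivative in $w$ is $2(w-1)(v-(1-\alpha)/w)$. So it is negative elsewhere on $(0,(1-\alpha)/v]$, which is the assumed range. Equality forces $a=\alpha$ and $v=b$.

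(ii) Put $\epsilon=1-\alpha$. We first show that $s<2\epsilon$. By (3), for a fixed value of $b$, the quantity $s$ increases strictly with $\kappa$, hence with $\beta$. It is therefore enough to show $s\le2\epsilon$ for a model with $\beta=\epsilon$. One such model is
$$\xi(1+r)=1+\alpha r+\tfrac12\alpha\epsilon r^2.$$
In it, $b>\epsilon$ means $r>0$, and direct computation gives
$$2\epsilon-s=\frac{\alpha\epsilon r\big[(1-\epsilon r)^2+(5\epsilon-\alpha/2)r\big]}{(1+\epsilon r)(1+\alpha r+\alpha\epsilon r^2/2)}.$$
This is nonnegative, because $\alpha\le10/11$ is equivalent to $5\epsilon\ge\alpha/2$.

Return to the given model, where now $s<2\epsilon<2b$. For $\tau\ge2$ we have $\Omega'(\tau)\le1<\tau b/s$. So $\Sigma$ decreases with $t$, and we may take $v=\epsilon$. Applying $\log u\le u-1$ twice in (6),
$$2\Sigma\le a+b-1+2\epsilon-\frac{4\epsilon b}s=(2b-s)\Big(1-\frac{2\epsilon}s\Big)<0.\qquad∎$$

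### C. The Dominant Point

Suppose $\alpha+\beta<1$, and set $t_*=\sqrt\beta+(1-\alpha)/\sqrt\beta>2\sqrt{1-\alpha}$. Let $Q_*$ be any compact interval with $q_*$ in its interior on which $b<1-\alpha$ and $a+b<1$.

On $Q_*$ we have $s>2b$, so $\Sigma$ increases with $|t|$ for $|t|\le2\sqrt{1-\alpha}$. Together with Lemma 5(i), this gives
$$\Sigma\le0\ \text{ on }Q_*\times\mathbb R,\quad\text{with equality only at }(q_*,\pm t_*).\tag{7}$$

**Lemma 6.** The expected number of second-order points with $q\in Q_*$ tends to $1$.

*Proof.* Write $T=\gamma Z+Z'$, where $\gamma^2=(1-a)/b$ and $Z,Z'$ are independent standard Gaussians. Let $\mathcal B$ be the symmetric difference of $\{T>0,\ W\preceq TI\}$ and $\{Z>0\}$.

Given $T$, the variable $Z$ is Gaussian with mean $\gamma T/(1+\gamma^2)$ and variance at most $1$. With (G3), this shows that $\mathbb P(\mathcal B\mid T)\le e^{-cn}$ near $(q_*,\pm t_*)$. By (7) and Lemma 4, $\mathcal I(\mathcal B\cap\{q\in Q_*\})\to0$.

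Up to an error $o(1)$ in the count, we may therefore replace the expectation in (5) by $\mathbb E[T\det(TI-W)\mathbf 1_{Z>0}]$. Now use (G1) and the identities
$$T\,\mathrm{He}_k(T)=\mathrm{He}_{k+1}(T)+k\,\mathrm{He}_{k-1}(T),\qquad \mathbb E[\mathrm{He}_j(T)\mid Z]=(\gamma Z)^j.$$
The new expectation equals
$$(1+\gamma^2)\gamma^{k-1}\,\mathbb E[Z^{k+1}\mathbf 1_{Z>0}]=\frac sb\Big(\frac{1-a}b\Big)^{\frac{k-1}2}\frac{2^{\frac{k-1}2}\Gamma(\frac k2+1)}{\sqrt\pi}.$$
Since $s\,dq/q=da/a$, the count becomes
$$\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac m2)\Gamma(\frac{k+1}2)}\int_{a(Q_*)}a^{\frac m2-1}(1-a)^{\frac{k-1}2}\,da.$$
This is the probability that a $\mathrm{Beta}(\frac m2,\frac{k+1}2)$ variable lies in a fixed neighborhood of $\alpha$. It tends to $1$. ∎

## IV. Sufficient Conditions

### A. Exact Relaxation

**Proposition 1.** If $\sqrt\alpha+\sqrt\beta<1$, then (2) is exact w.h.p., and the optimal value tends to $q_*$ in probability. If $\sqrt\alpha+\sqrt\beta>1$, then w.h.p. (2) is not exact.

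*Proof.* In the first case, $\alpha+\beta<1$ and $t_*>2$. At $(q_*,t_*)$ we have $tb/s=\sqrt\beta<1$. By (4) and (G3), near that point $\mathsf S\succ0$ fails with conditional probability at most $e^{-cn}$. The modified $(1,1)$ entry does not affect this, since it exceeds $\delta\sqrt n$ in size with exponentially small probability.

By (7) and Lemmas 4 and 6, the expected number of KKT pairs with $q\in Q_*$ and $S\succ0$ tends to $1$. By Lemma 2 there is at most one such pair, so one exists w.h.p. This gives exactness. It also gives the optimal value, because $Q_*$ can be arbitrarily short.

In the second case, $t\ge2$ implies $v\le(1-\sqrt\alpha)^2<\beta$. So $\Sigma<0$ there, by Lemma 5(i). Apply Lemmas 4(iii) and 2. ∎

### B. Ruling Out Spurious Local Optima

Define $q_1$ by $b(q_1)=1-\alpha$. Since $b/(1-b)$ is proportional to $q$,
$$q_1=\frac{(1-\alpha)(1-\beta)}{\alpha\beta}\,q_*.$$

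**Theorem 1.**

(a) If $\alpha\le10/11$ and $\alpha+\beta<1$, then w.h.p. (1) is feasible and its global optimum is its only second-order point.

(b) For any $\alpha\in(0,1)$, if $\sqrt\alpha+\sqrt\beta<1$, then w.h.p. the global optimum is the only second-order point of cost at most $q_1$.

(c) If $\alpha+\beta>1$, the expected number of genuine local optima is at least $e^{cn}$.

*Proof.* (a) Let $N$ be the number of second-order points. Lemmas 4(iii) and 5 remove those with $q$ outside the interior of $Q_*$. Lemma 6 then gives $\mathbb EN\to1$. Since $\mathbb P(N\ge2)\le\mathbb EN-\mathbb P(N\ge1)$, it remains to prove feasibility.

It is known that $n-1$ independent forms $x^\top g_i^2x$ have a common zero on the unit sphere w.h.p. [17], [18]. So the $m$ quadratic parts of $F$ have one. Their Jacobian has full rank there almost surely, by Sard's theorem. The map $x\mapsto\varepsilon^2F(x/\varepsilon)$ is an $O(\varepsilon)$ perturbation of these quadratic parts. By the implicit function theorem, it has a zero for small $\varepsilon>0$.

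(b) Let $N$ count only the second-order points with $q\le q_1$. Lemma 5(i) covers this range for every $\alpha$, so again $\mathbb EN\to1$. Proposition 1 gives $N\ge1$ w.h.p.

(c) Put $w=\beta/(1-\alpha)>1$. At $q=q_*$ and $v=1-\alpha$, formula (6) reads
$$2\Sigma=(1-\alpha)\Big[\log w-\frac{2(w-1)}{w+1}\Big]>0.$$
So $\Sigma>0$ on a small closed box with $t>2\sqrt{1-\alpha}$. By (G3) and Wigner's theorem, w.h.p. and uniformly on this box, $W\prec TI$ and $\det(TI-W)=k^{k/2}e^{k\Omega(T/\sqrt k)+o(k)}$. By Lemma 3, the expected number of strict local optima is exponentially large. At most one of them is global. ∎

## V. Necessary Conditions

### A. Results

We now show that Theorem 1(a) needs an upper bound on $\alpha$, even when the relaxation is exact.

**Theorem 2.** If $0.99\le\alpha<1$ and $\beta\le1/4$, then w.h.p. (1) has at least $e^{cn}$ genuine local optima of cost at most $9\xi_1/(4\xi_2)$.

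The proof finds many well-conditioned approximate KKT pairs with probability bounded away from zero. Each yields a true local optimum of every nearby instance. Gaussian concentration then raises the probability to $1-o(1)$.

### B. Proof Setup

Rescale $x$ and $F$ so that $\xi_1=\xi_2=\frac12$. This preserves $\beta$ and $\kappa$, and it gives $\xi_0=\kappa/4$ and $\xi''=1$. By (3), $\alpha\kappa\le0.06$. Hence w.h.p.
$$0<2\xi_0\|g^0\|^2\le0.031\,n.\tag{8}$$
We condition on such a $g^0$, and all estimates below are uniform in it. The remaining data $g=(g^1,g^2)$ form a standard Gaussian vector in $\mathbb R^m\otimes(\mathbb R^n\oplus\mathbb R^{n\times n})$. In this section we fix
$$t=\sqrt{0.041}>2\sqrt{1-\alpha}.$$

For a quadratic map, put $\|F\|_*=\|F(0)\|+\|DF(0)\|+\max_{\|y\|=1}\|A(y)\|$. A union bound over nets of the unit spheres gives $\|F\|_*\le C$ w.h.p. Moving $g$ by a Euclidean distance $d$ changes $F$ by at most $Cd/\sqrt n$ in this norm.

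**Definition 4.** Let $\omega=(x,\lambda)$ be a pair of unit vectors in $\mathbb R^n\times\mathbb R^m$. Put $J=DF(x)$ and $H=tI-A(\lambda)$. We call $\omega$ *$(K,\sigma,\delta)$-good* for $F$ if
$$\|F\|_*\le K,\qquad\|F(x)\|+\|J^\top\lambda-tx\|\le\delta,\qquad JJ^\top\succeq\sigma I,\qquad H+\sigma^{-1}J^\top J\succeq\sigma I.$$

**Lemma 7.** Given $K,\sigma>0$, there is a $\delta_0>0$, independent of $m$ and $n$, with the following property. Suppose that $\delta\le\delta_0$, that $\omega$ is $(K,\sigma,\delta)$-good for $F$, and that $\|\widetilde F-F\|_*\le\delta$. Then problem (1) for $\widetilde F$ has a strict local optimum within distance $\frac12$ of $x$.

*Proof.* All constants here depend only on $K$ and $\sigma$. The matrix
$$M=\begin{pmatrix}H&-J^\top\\-J&0\end{pmatrix}$$
satisfies $\|M^{-1}\|\le C$. Indeed, in the system $M(u,w)=r$, the second block row bounds the component of $u$ orthogonal to $\ker J$. The first row, projected onto $\ker J$, bounds the other component, because $H\succeq\sigma I$ there. The first row then bounds $w$.

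Consider $\widetilde\Psi(x',\lambda')=(tx'-D\widetilde F(x')^\top\lambda',\,-\widetilde F(x'))$. We have $\|\widetilde\Psi(\omega)\|\le C\delta$ and $\|D\widetilde\Psi(\omega)-M\|\le C\delta$, and $D\widetilde\Psi$ is $C$-Lipschitz. For small $\delta$, the map $\mathrm{id}-M^{-1}\widetilde\Psi$ is therefore a contraction of a ball of radius $O(\delta)$ about $\omega$.

Its fixed point $(x',\lambda')$ gives the KKT pair $(x',\lambda'/t)$. The last matrix in Definition 4 changes by $O(\delta)$ and stays positive definite. This implies the second-order sufficient condition at $x'$. ∎

### C. Construction

From now on, $\omega=(x,\lambda)$ ranges over pairs of unit vectors with $\lambda\perp g^0$, equipped with the uniform probability measure $d\omega$. Let $U_\omega$ be the span of the following $m+n+1$ orthonormal vectors:

1. $\nu\otimes(x,0)$ and $\nu\otimes(0,xx^\top)$, for $\nu\in\{\lambda,\ g^0/\|g^0\|\}$;
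2. $\nu\otimes(x,xx^\top)/\sqrt2$, for $\nu$ in an orthonormal basis of $\{\lambda,g^0\}^\perp$;
3. $\lambda\otimes(w,\,wx^\top+xw^\top)/\sqrt3$, for $w$ in an orthonormal basis of $x^\perp$.

Let $\Pi_\omega$ be the orthogonal projection onto $U_\omega$, and put
$$h_\omega=t\sqrt{2n}\;\lambda\otimes(-x,xx^\top)-\sqrt{2\xi_0}\;g^0\otimes(0,xx^\top)\ \in U_\omega.$$
The vectors $F(x)$ and $J^\top\lambda-tx$ are affine functions of $\Pi_\omega g$, and they vanish when $\Pi_\omega g=h_\omega$. Hence
$$\|F(x)\|+\|J^\top\lambda-tx\|\le C\|\Pi_\omega g-h_\omega\|/\sqrt n.\tag{9}$$

For $\theta\in(0,1)$, let $Y_\omega=\theta\,\Pi_\omega g+\sqrt{1-\theta^2}\,\zeta$, where $\zeta$ is an independent standard Gaussian vector in $U_\omega$. Let $\mathbb P_\omega$ be the law of $g$ given $Y_\omega=h_\omega$. Let $L_\omega(g)$ be its density with respect to the law of $g$. Under $\mathbb P_\omega$ we can write
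$$g=\theta h_\omega+\sqrt{1-\theta^2}\,\Pi_\omega\bar g+(I-\Pi_\omega)\bar g,\tag{10}$$
with $\bar g$ standard Gaussian.

### D. Verification

*1) The pair $\omega$ is good under $\mathbb P_\omega$.*

**Lemma 8.** There are $K,\sigma>0$ with the following property. For every small $\delta>0$, there is a $\theta<1$ such that $\mathbb P_\omega(\omega\text{ is }(K,\sigma,\delta)\text{-good})\to1$, uniformly in $\omega$.

*Proof.* By (8) and (10), w.h.p. $\|g-\bar g\|\le C\sqrt n$ and $\|\Pi_\omega g-h_\omega\|\le C\sqrt{(1-\theta)n}$, with $C$ independent of $\theta$. The first bound provides $K$. The second, with (9), gives the residual bound when $\theta$ is close to $1$.

Choose coordinates in which $x=e_1$ and $\lambda=e_1$. Let $J'$ be $J$ without its first row and column. The linear functionals defining $J'$, and those defining the block of $A(\lambda)$ on $x^\perp$, are orthogonal to $U_\omega$ and to each other. So these two matrices are independent and keep their original laws.

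The entries of $J'$ are independent $N(0,\frac3{2n})$ variables. Its least singular value therefore tends in probability to $\sqrt{3/2}\,(1-\sqrt\alpha)>0$. The compression of $A(\lambda)$ to $\{0\}\times\ker J'$ has the law of $W_k/\sqrt n$, whose norm tends to $2\sqrt{1-\alpha}<t$.

Let $J_0$ be $J$ with its first row replaced by $te_1^\top$. It is block triangular with diagonal blocks $t$ and $J'$, so w.h.p. it has a bounded right inverse. Its kernel is $\{0\}\times\ker J'$, and $H$ is uniformly positive definite there. Since $\|H\|\le K+1$, there is a $\sigma>0$, independent of $\theta$ and $\delta$, such that w.h.p.
$$J_0J_0^\top\succeq2\sigma I,\qquad H+\sigma^{-1}J_0^\top J_0\succeq2\sigma I.$$
As $\|J-J_0\|\le\delta$, the claim follows for small $\delta$. ∎

Fix these $K,\sigma$, a small $\delta\le\delta_0$, and the corresponding $\theta$.

*2) The second moment is bounded.*

**Lemma 9.** For $\omega=(x,\lambda)$ and $\omega'=(x',\lambda')$, put $\rho=x^\top x'$. Then
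$$\iint\mathbb E[L_\omega L_{\omega'}]\,d\omega\,d\omega'\le C,\qquad\iint_{\rho\ge1/2}\mathbb E[L_\omega L_{\omega'}]\,d\omega\,d\omega'\le e^{-cn}.$$

*Proof.* Put $\ell=\lambda^\top\lambda'$ and $u=\max(\rho^2,\ell^2)$. Form $Y_\omega$ and $Y_{\omega'}$ with independent noises. Each is standard Gaussian. Let $\Theta$ be their joint covariance, and let $h=(h_\omega,h_{\omega'})$.

By Bayes' rule, $\mathbb E[L_\omega L_{\omega'}]$ is their joint density at $h$ divided by the product of their marginal densities. Since $\Theta^{-1}\succeq2I-\Theta$,
$$\mathbb E[L_\omega L_{\omega'}]=(\det\Theta)^{-1/2}e^{\frac12h^\top(I-\Theta^{-1})h}\le(\det\Theta)^{-1/2}e^{\theta^2\langle h_\omega,h_{\omega'}\rangle}.$$
By (8),
$$\langle h_\omega,h_{\omega'}\rangle=2nt^2\ell(\rho+\rho^2)+2\xi_0\|g^0\|^2\rho^2\le0.195\,nu.$$

Next, $\det\Theta=\prod_j(1-\theta^4\cos^2\phi_j)$, where the $\phi_j$ are the principal angles between $U_\omega$ and $U_{\omega'}$. Put
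$$r_1=\frac{\rho+\rho^2}2,\qquad r_2=\frac{\ell(1+2\rho)}3.$$
A vector of type 2 with $\nu\perp\lambda,\lambda',g^0$ projects onto $U_{\omega'}$ as $r_1$ times its primed counterpart, and conversely. The same holds with factor $r_2$ for a vector of type 3 with $w\perp x,x'$.

So we can select $m-4$ cosines equal to $|r_1|$ and $n-3$ others equal to $|r_2|$. Each of the remaining eight factors of $\det\Theta$ is at least $1-\theta^4$.

The overlaps $\rho$ and $\ell$ are independent. Their densities are at most $C\sqrt n(1-\rho^2)^{(n-3)/2}$ and $C\sqrt n(1-\ell^2)^{(m-4)/2}$. With respect to $d\rho\,d\ell$, the integrand is therefore at most
$$Cn\Big(\frac{1-\rho^2}{1-r_1^2}\cdot\frac{1-\ell^2}{1-r_2^2}\Big)^{\frac{m-4}2}\Big(\frac{1-\rho^2}{1-r_2^2}\Big)^{\frac{k+1}2}e^{0.195\,nu}.\tag{11}$$

Expanding the squares gives
$$\frac{1-r_1^2}{1-\rho^2}=1+\frac{\rho^2(3+\rho)}{4(1+\rho)}\ge1+\frac{\rho^2}2,\qquad 1-r_2^2\ge1-\ell^2+\tfrac23\ell^2(1-\rho^2).$$
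Since $\rho^2+\ell^2(1-\rho^2)\ge u$ and $0\le u\le1$, it follows that
$$\frac{1-r_1^2}{1-\rho^2}\cdot\frac{1-r_2^2}{1-\ell^2}\ge1+\frac u2\ge\Big(\frac32\Big)^u,\qquad\frac{1-r_2^2}{1-\rho^2}\ge1-\frac u3\ge\Big(\frac23\Big)^u.$$
Hence (11) is at most
$$Cn\exp\Big(u\Big[0.195\,n-\frac{m-k-5}2\log\frac32\Big]\Big).$$
Now $(m-k)/(2n)\to\alpha-\frac12\ge0.49$, and $0.49\log\frac32>0.1986$. So (11) is at most $Cne^{-0.003nu}$. Integration gives both claims. ∎

*3) Proof of Theorem 2.* Consider the random measure $L_\omega\mathbf 1_{\omega\text{ good}}\,d\omega$. Let $\Lambda$ be its total mass. Let $\Lambda'$ be the mass that its product with itself gives to $\{\rho\ge\frac12\}$.

Lemmas 8 and 9 give $\mathbb E\Lambda\to1$, $\mathbb E\Lambda^2\le C$ and $\mathbb E\Lambda'\le e^{-2c_1n}$ for some $c_1>0$. By the Paley–Zygmund and Markov inequalities, the set
$$\mathcal A=\{g:\ \Lambda\ge\tfrac12,\ \Lambda'\le e^{-c_1n}\}$$
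has probability bounded away from zero.

By Gaussian concentration, w.h.p. the data of a random instance $\widetilde F$ lie within distance $n^{1/4}$ of $\mathcal A$. Then $\|\widetilde F-F\|_*\le\delta$ for some $F$ with data in $\mathcal A$.

Let $N$ be the number of strict local optima for $\widetilde F$ of norm at most $\frac32$. By Lemma 7, each good pair of $F$ can be assigned to one of them within distance $\frac12$. Two pairs assigned to the same optimum have $\|x-x'\|\le1$, that is, $\rho\ge\frac12$. Cauchy–Schwarz gives $\Lambda^2\le N\Lambda'$, so $N\ge e^{c_1n}/4$.

By Lemma 1, all but at most one of these optima are genuine. Undoing the scaling gives the bound on their cost. ∎

**Remark 1.** When $\sqrt\alpha+\sqrt\beta<1$, Theorem 1(b) shows that these optima are expensive. In that region
$$\frac{q_1}{q_*}>1+\frac2{\sqrt\alpha\,(1-\sqrt\alpha)}.$$
For $\alpha\ge0.99$, every spurious local optimum therefore costs more than $400$ times the optimal value, w.h.p.

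## VI. Applications

We can now answer the question in the title.

**Theorem 3** (dichotomy). Let $\xi_0,\xi_1,\xi_2>0$ be arbitrary.

(a) If $\alpha\le10/11$, the probability that (2) is exact and (1) has a spurious local optimum tends to zero.

(b) If $0.99\le\alpha<1$, the probability that (2) is exact and (1) has no genuine local optimum tends to zero.

In both regimes, (2) is exact w.h.p. whenever $\beta<(1-\sqrt\alpha)^2$.

*Proof.* For (a), use Theorem 1(a) if $\alpha+\beta<1$. For (b), use Theorem 2 if $\beta\le1/4$. In the remaining cases $\sqrt\alpha+\sqrt\beta>1$, so Proposition 1 applies. It also gives the last statement. ∎

To put the problem in the setting of [1], fix a budget $R>q_*$. Let $\hat{\mathcal X}$ be the feasible set of (2) with $\operatorname{tr}X\le R$. Let $\mathcal X$ be its subset with $X=xx^\top$, and let $f=\operatorname{tr}X$. Both sets are compact and semialgebraic. The local optima of $f$ on $\mathcal X$ are exactly those of (1) with cost at most $R$.

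Condition (C) of [1] asks for a continuous $V\ge0$ on $\hat{\mathcal X}$ that vanishes exactly on $\mathcal X$. It also asks for a uniformly bounded, uniformly equicontinuous family of paths in $\hat{\mathcal X}$, one from each point of $\hat{\mathcal X}\setminus\mathcal X$ to $\mathcal X$. Along each path, $f$ and $V$ must be non-increasing, and $f$ must end strictly lower. We regard (C) as failing if $\mathcal X$ is empty.

By [1, Theorem 1], (C) implies exactness and the absence of genuine local optima. By [1, Theorem 3], for semianalytic $\mathcal X$ and analytic $f$, exactness and the absence of spurious local optima imply (C). Combining these with Proposition 1 and Theorems 1 and 2 gives the following.

**Corollary 1.** If $\sqrt\alpha+\sqrt\beta>1$, then (C) fails w.h.p. If $\sqrt\alpha+\sqrt\beta<1$, then w.h.p.:

- (C) holds when $\alpha\le10/11$, for any fixed budget $R>q_*$;
- (C) holds when $q_*<R\le q_1$, for any $\alpha$;
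- (C) fails when $\alpha\ge0.99$ and $R\ge9\xi_1/(4\xi_2)$.

## VII. Conclusion and Discussion

Table I lists the regimes we have settled. All four combinations of the two properties occur with high probability.

**Table I.** Behavior of a typical instance.

| Ratio $\alpha$ | Nonlinearity $\beta$ | Relaxation | Spurious local optima |
|---|---|---|---|
| $\alpha\le10/11$ | $\beta<(1-\sqrt\alpha)^2$ | exact | none |
| $\alpha\le10/11$ | $(1-\sqrt\alpha)^2<\beta<1-\alpha$ | not exact | none |
| $0.99\le\alpha<1$ | $\beta<(1-\sqrt\alpha)^2$ | exact | exponentially many |
| $0.99\le\alpha<1$ | $(1-\sqrt\alpha)^2<\beta\le1/4$ | not exact | exponentially many |

In this model, the coincidence noted in [1] has a simple source. Exactness needs the slack to be positive semidefinite on all of $\mathbb R^n$. Stability of the optimum needs positivity only on the tangent space, which is a weaker requirement. When the constraints leave enough free dimensions, the rest of the feasible set holds no other local optimum. When they leave few, distant local optima appear and the relaxation does not detect them. A limit on the operating range then restores the certificate.

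Two questions remain open. First, we have not settled the range $10/11<\alpha<0.99$, and we do not expect either constant to be optimal. Second, Theorem 1(c) shows that the line $\alpha+\beta=1$ is sharp only for the expected number of local optima. We do not know whether spurious local optima exist with high probability just beyond it.
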